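# Vanishing directions never outnumber exploding ones in deep residual learning: an exterior algebra approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many singular values of the input-output Jacobian of a randomly initialized residual network (ResNet) can vanish. We prove that the fraction that vanish never exceeds the fraction that explode, so it is at most one half. This holds for every nonlinearity and every weight variance, for Gaussian and orthogonal weights, and without assuming that the forward and backward passes are independent. At width $N$ the depth may be any $o(N/\log N)$. The constant one half is optimal, and for general residual branches the depth range is optimal up to the logarithm. We also determine the full Lyapunov spectrum of a ReLU ResNet whose variance is not scaled with depth. Under He's initialization, between 39% and 42% of the singular values vanish and the rest explode. The usual product rule for S-transforms cannot be used here, since we show that it is false for nonlinear ResNets.

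**Index Terms.** Residual network, weight initialization, Jacobian matrix, vanishing gradients, Lyapunov spectrum, expected characteristic polynomial.

## I. Introduction

Skip connections [2] are usually credited with keeping gradients from vanishing. At random initialization they do keep the *mean* squared singular value of the input-output Jacobian $J$ from falling below one. However, a few large singular values can carry a mean while almost every direction is lost.

Ling, He and Qiu [1] study the whole spectrum of $JJ^T$. For weight variance $\sigma_w^2=c/L$ and large depth $L$, they derive a limit law $\mu_\theta$ whose Stieltjes transform satisfies

$$G(z)\,e^{\theta(2zG(z)-1)}=zG(z)-1. \tag{1}$$

For He's initialization, $\sigma_w^2=2$, they describe a spectrum in which most singular values lie near zero and many others are very large [1, Fig. 1].

Equation (1) gives $G(-1)=-1/2$ for every $\theta$. Thus $\int(1+\lambda)^{-1}d\mu_\theta=1/2$, and however ill-conditioned $\mu_\theta$ becomes, only half of its mass can approach zero. It is not clear whether this is an accident of the $1/L$ scaling, which He's initialization destroys, or a property of the skip connection itself. So we ask:

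*How many gradient directions can vanish in a randomly initialized ResNet?*

### A. Related work

The law (1) was also derived by Tarnowski et al. [3], and mean gradient norms were computed in [4]. These works treat the weights of the backward pass as independent of the forward pass. At fixed depth, that assumption has since been justified by conditioning arguments [5], [6], which we adapt.

The Lyapunov spectrum of a product is known when the factors are rotation invariant [7] or freely independent [8]. The layers of a nonlinear ResNet are in general neither (Section IV-C). For an R-diagonal operator $x$, the determinant of $1+x$ is at least one [9]. This corresponds to the endpoint $z=\infty$ of our inequality, but it does not limit the number of small singular values.

More recently, Borkar [10] compares Lyapunov spectra with and without skip connections. Everett [11] observes that a scale-invariant effective rank of $J$ collapses with depth. Neither bounds the number of directions that contract. Clark [12] derives the Lyapunov spectrum of a recurrent network by the cavity method, and his single-site problem is analogous to the operator in Section III-C. We know of no earlier bound on the number of vanishing directions that is uniform in the variance and the nonlinearity.

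Several of our tools are borrowed. Orthogonality of minors comes from finite free probability [13]. The raising and lowering operators are those of the $\mathfrak{sl}_2$ proof of the Sperner property [14]. Positive and negative determinant moments over the unitary group were studied in [15], and expected determinants were compared with typical ones, on the exponential scale, in [16].

### B. Our contributions

Theorem 3 is a non-asymptotic inequality for the spectrum of the true Jacobian. Its error term depends only on the width and the depth. It implies that vanishing directions never outnumber exploding ones, and every law $\mu_\theta$ attains equality in its limiting form.

Theorem 4 gives the full Lyapunov spectrum for linear, ReLU and leaky ReLU ResNets at any fixed variance, including the exact fraction of vanishing directions. Section IV evaluates this fraction, shows that our bounds are sharp, and disproves the product rule of [1], [3]. The two longer proofs are in the Appendix.

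## II. Problem Statement and Preliminaries

Throughout, $N\ge2$, and $C$ denotes an absolute constant that may change from line to line.

### A. Problem set up

The network of [1] has a fixed input $x^0\in\mathbb R^N$ and layers

$$x^l=x^{l-1}+\phi(W^lx^{l-1}+b^l),\qquad l=1,\dots,L. \tag{2}$$

Its layer Jacobians are $J_l=I+D^lW^l$, where the diagonal matrix $D^l$ holds the derivatives of $\phi$. We allow more generally

$$x^l=x^{l-1}+F_l(W^lx^{l-1}),\qquad J_l=I+F_l'(W^lx^{l-1})W^l. \tag{3}$$

Here $W^l$ is an $n_l\times N$ matrix, $F_l:\mathbb R^{n_l}\to\mathbb R^N$ is a possibly random map, and $F_l'$ is a measurable version of its derivative. The map $F_l$ may contain biases and further layers.

**Assumption.** The pairs $(W^l,F_l)$ are independent, and $(W^lO,F_l)$ has the same law as $(W^l,F_l)$ for every orthogonal matrix $O$.

Gaussian and scaled Haar orthogonal weights satisfy this, with arbitrary variances in each layer. No moment condition is imposed.

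Let $J=J_L\cdots J_1$, and let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $JJ^T$. For an $N\times N$ matrix $M$, let $a_k(M)$ be the sum of the squares of its $k\times k$ minors. Then

$$\det(I+zMM^T)=\sum_{k=0}^N a_k(M)z^k. \tag{4}$$

### B. Decoupling from signal propagation

Let $U$ be an $(N+2)\times N$ matrix that is either a uniformly random isometry (*Haar type*) or has independent standard Gaussian entries (*Gaussian type*). Let $\Gamma$ be an independent standard Gaussian $N\times2$ matrix, and put

$$V=[\,I_N\ \ \Gamma\,]\,U .$$

The two extra rows will let us apply Newton's theorem in Appendix A.

The law of $V$ is invariant under left and right multiplication by orthogonal matrices. Changing the sign of a row or a column shows that distinct minors of $V$, including the empty minor $1$, are orthogonal in $L^2$. The same holds for $U$ and for $\Gamma$. By Cauchy–Binet, a $j\times j$ minor of $V$ has second moment

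$$m_j=(j^2+j+1)\binom{N+2}{j}^{-1}\ \text{ (Haar type)},\qquad m_j=(j^2+j+1)\,j!\ \text{ (Gaussian type)}. \tag{5}$$

The prefactor is $\mathbb E\det(I_j+\Gamma_j\Gamma_j^T)=1+2j+2\binom j2$, where $\Gamma_j$ consists of $j$ rows of $\Gamma$.

**Lemma 1.** *The Jacobian $J$ can be coupled with a product*

$$\hat J=(I+A_LV_L)\cdots(I+A_1V_1)$$

*so that $\operatorname{rank}(J-\hat J)\le3L$. Here the $V_l$ are independent matrices of Haar type, independent of $(A_1,\dots,A_L)$. For (2) with weights $\mathcal N(0,\sigma_w^2/N)$, one may instead take Gaussian type and $A_l=\sigma_wD^l/\sqrt N$.*

*Proof.* Replace $W^l$ by $W^lO_l$ with independent Haar matrices $O_l$, which we generate as follows. Take independent Haar matrices $O_l'$ and $Q_l$. Put $y^l=O_l'x^{l-1}$ and $O_l=\Pi_lQ_l$, where $\Pi_l$ is the reflection exchanging $Q_lx^{l-1}$ and $y^l$, or the identity if these agree.

Given the earlier layers, $O_lx^{l-1}=y^l$ is uniform on its sphere. Given also $y^l$, the law of $O_l$ is right invariant under the stabilizer of $x^{l-1}$. So $O_l$ is Haar and independent of the earlier layers. The forward pass and the matrices $A_l=F_l'(W^ly^l)W^l$ do not involve $Q_1,\dots,Q_L$. Also $J_l=I+A_lO_l$ and $\operatorname{rank}(O_l-Q_l)\le1$.

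Split $U$ into its top $N$ rows $U_1$ and its bottom two rows $U_2$. The polar factor $Q=U_1(I-U_2^TU_2)^{-1/2}$ is Haar, and it agrees with $V=U_1+\Gamma U_2$ on $\ker U_2$. Realize each $Q_l$ in this way. Then $\operatorname{rank}(O_l-V_l)\le3$, and a telescoping sum gives the claim.

In the Gaussian case, write $W^l=W'\Pi+W''(I-\Pi)$, where $W',W''$ are independent copies of $W^l$ and $\Pi$ projects onto $x^{l-1}$. The forward pass does not involve $W''$. Take $W''=\sigma_wU_1/\sqrt N$ and conclude in the same way. ∎

By interlacing, the singular value counting functions of $J$ and $\hat J$ differ by at most $3L$.

### C. Exterior algebra

On $\bigwedge\mathbb R^N$, let $c(v)$ be the operator $\omega\mapsto v\wedge\omega$, and let $c_i=c(e_i)$. These operators anticommute, and $c_i^Tc_j+c_jc_i^T=\delta_{ij}$. Moreover $\sum_ic_ic_i^T=k$ on $\bigwedge^k\mathbb R^N$.

We say that an operator $X$ on $\bigwedge^k\mathbb R^N$ has *degree* $k$. Define raising and lowering maps by

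$$\mathcal R_AX=\sum_i c(Ae_i)\,X\,c(Ae_i)^T,\qquad \mathcal R=\mathcal R_I,\qquad \mathcal LX=\sum_ic_i^TXc_i .$$

They preserve the positive semidefinite order $\succeq$. The maps $\mathcal R_A$ and $\mathcal R$ commute, because the two signs from anticommutation cancel. For $X$ of degree $k$,

$$\mathcal L\mathcal RX=\sum_{i,j}(\delta_{ij}-c_jc_i^T)X(\delta_{ij}-c_ic_j^T)=\mathcal R\mathcal LX+(N-2k)X. \tag{6}$$

If $I_k$ is the identity of degree $k$, then also

$$\mathcal RI_k=(k+1)I_{k+1},\qquad \operatorname{tr}\mathcal RX=(N-k)\operatorname{tr}X. \tag{7}$$

### D. Negative moments

Call an integrable random variable $f\ge0$ *$K$-tame* if $\mathbb Ef^{-1/4}\le K(\mathbb Ef)^{-1/4}$. Such a variable is rarely much smaller than its mean.

**Lemma 2.**

*(a) Sums and integrable mixtures of $K$-tame variables are $K$-tame.*

*(b) Suppose an integrable function of $n$ independent arguments is $K$-tame in each argument for all values of the others. Then it is $K^n$-tame.*

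*(c) The square of an affine function of a Gaussian vector is $C$-tame.*

*Proof.* (a) If $f=\int f_\omega\,d\omega$, then $f/\mathbb Ef$ is a convex combination of the variables $f_\omega/\mathbb Ef_\omega$. Apply Jensen's inequality to $x^{-1/4}$.

(b) Integrating the first argument gives $\mathbb E_1f^{-1/4}\le K(\mathbb E_1f)^{-1/4}$. By (a), $\mathbb E_1f$ is $K$-tame in each remaining argument, so we can iterate.

(c) For a standard Gaussian $\zeta$,

$$\mathbb Ee^{-t(a+b\zeta)^2}=(1+2tb^2)^{-1/2}e^{-ta^2/(1+2tb^2)}\le\big(1+2t(a^2+b^2)\big)^{-1/2}.$$

Integrate against $t^{-3/4}dt$ over $t>0$. ∎

## III. Theoretical Results

We condition on the matrices $A_l$ of Lemma 1. The plan is to compare the expected coefficients $a_k(\hat J)$ for different $k$, and then to show that the actual coefficients are close to their expectations.

### A. Single layer case

Fix $A$, and let $\Lambda$ be the action of $I+AV$ on the exterior algebra. For $S=\{s_1<\dots<s_j\}$, write $c_S=c_{s_1}\cdots c_{s_j}$ and $c_S^A=c(Ae_{s_1})\cdots c(Ae_{s_j})$. Expanding a wedge product of vectors $e_i+AVe_i$ gives

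$$\Lambda=\sum_{|S|=|T|}\det(V_{S,T})\,c^A_S\,(c_T)^T .$$

Since the minors are orthogonal, the averaged layer is

$$\mathcal T_AX:=\mathbb E\,\Lambda X\Lambda^T=\sum_{j\ge0}\frac{m_j}{(j!)^2}\,\mathcal R_A^j\mathcal L^jX. \tag{8}$$

Let $X\succeq0$ have degree $k$, and let $1\le r\le N+1-2k$. Applying (6) $r$ times gives

$$\mathcal L\mathcal R^rX=\mathcal R^r\mathcal LX+r(N+1-2k-r)\,\mathcal R^{r-1}X\ \succeq\ \mathcal R^r\mathcal LX.$$

The operator $\mathcal LX\succeq0$ has lower degree, so the same inequality applies to it. By induction, $\mathcal L^j\mathcal R^rX\succeq\mathcal R^r\mathcal L^jX$ for all $j$. Now apply $\mathcal R_A^j$, which commutes with $\mathcal R$, and sum as in (8). This proves part (a) below. Part (b) is proved in Appendix A.

**Theorem 1 (Single layer case).** *Let $V$ be of Haar or Gaussian type.*

*(a) If $X\succeq0$ has degree $k$ and $0\le r\le N+1-2k$, then $\mathcal T_A\mathcal R^rX\succeq\mathcal R^r\mathcal T_AX$ for every $A$.*

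*(b) For all matrices $B_0,B_1,B_2$ of sizes $k\times k$, $k\times N$ and $N\times k$, the variable $\det(B_0+B_1VB_2)^2$ is $N^C$-tame.*

The constant in (b) does not depend on the three matrices. This matters because they will contain all the other layers, which may be arbitrarily ill-conditioned.

### B. Extension to the multi-layer case

Put $\mathcal T=\mathcal T_{A_L}\cdots\mathcal T_{A_1}$ and

$$Z_k=\mathbb E\big[a_k(\hat J)\mid A_1,\dots,A_L\big]=\operatorname{tr}\mathcal TI_k .$$

The terms $j=0$ in (8) show that $Z_k>0$. Each $\mathcal T_{A_l}$ preserves degree and order. Hence Theorem 1(a) gives $\mathcal T\mathcal R^rI_k\succeq\mathcal R^r\mathcal TI_k$ for $r\le N+1-2k$. Taking traces and using (7), we get, for $k+r\le N$,

$$\frac{(k+r)!}{k!}\,Z_{k+r}\ \ge\ \frac{(N-k)!}{(N-k-r)!}\,Z_k .$$

As a function of one $V_l$, every minor of $\hat J$ has the form in Theorem 1(b). By Lemma 2, $a_k(\hat J)$ is therefore $N^{CL}$-tame. Markov's inequality gives

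$$\mathbb P\big(a_k(\hat J)<\delta Z_k\big)\le N^{CL}\delta^{1/4},\qquad \mathbb P\big(a_k(\hat J)>Z_k/\delta\big)\le\delta .$$

Take $\delta$ to be a sufficiently large fixed power of $N^{-L}$ and sum over $k$. We obtain the following.

**Theorem 2 (Coefficients of the characteristic polynomial).** *For all $A_1,\dots,A_L$,*

$$\frac{Z_k}{\binom Nk}\le\frac{Z_{k'}}{\binom N{k'}}\qquad\text{whenever } 0\le k\le k'\le N\ \text{ and }\ k+k'\le N+1. \tag{9}$$

*With probability at least $1-N^{-2L}$,*

$$N^{-CL}Z_k\le a_k(\hat J)\le N^{CL}Z_k\qquad\text{for all }k. \tag{10}$$

In particular $Z_{N-k}\ge Z_k$ for $k\le N/2$. So for $z\ge1$,

$$\sum_kZ_kz^k-\sum_kZ_kz^{N-k}=\sum_{k<N/2}(Z_{N-k}-Z_k)(z^{N-k}-z^k)\ge0 .$$

On the event (10), formula (4) turns this into

$$\det(I+z\hat J\hat J^T)\ge N^{-CL}\det(zI+\hat J\hat J^T).$$

Define

$$\psi_z(\lambda)=\log\frac{1+z\lambda}{z+\lambda}.$$

This is a smoothly clipped version of $\log\lambda$. It increases from $-\log z$ at $0$ to $\log z$ at $\infty$, and $\psi_z(1/\lambda)=-\psi_z(\lambda)$. By Lemma 1, replacing $\hat J$ by $J$ changes the sum of $\psi_z$ over the spectrum by at most $6L\log z$. This proves our main result.

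**Theorem 3 (Universal spectral inequality).** *For every network (3) satisfying the Assumption, with probability at least $1-N^{-2L}$,*

$$\sum_{i=1}^N\log\frac{1+z\lambda_i}{z+\lambda_i}\ \ge\ -CL\log N-6L\log z\qquad\text{for all }z\ge1. \tag{11}$$

Take $z=e$. Every term is at most $1$, and a term with $\lambda_i\le\varepsilon$ is at most $-1+e\varepsilon$. This gives a direct count.

**Corollary 1.** *On the same event, for every $\varepsilon>0$,*

$$\#\{i:\lambda_i\le\varepsilon\}\le\frac N2+2\varepsilon N+CL\log N .$$

To pass to the limit, regard the empirical distribution of the $\lambda_i$ as a measure on the compact interval $[0,\infty]$. In a limit law, the masses at $0$ and at $\infty$ are the fractions of vanishing and exploding directions.

**Corollary 2.** *Consider any sequence of such networks with $N\to\infty$ and $L\log N=o(N)$. Almost surely, every subsequential limit law $\mu$ satisfies $\int\psi_z\,d\mu\ge0$ for all $z\ge1$. In particular,*

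$$\mu(\{0\})\le\mu(\{\infty\})\qquad\text{and}\qquad\int\frac{d\mu(\lambda)}{1+\lambda}\le\frac12 . \tag{12}$$

*Proof.* The first claim follows from (11) and the Borel–Cantelli lemma. The function $\psi_z/\log z$ is bounded by one in absolute value. It tends to $\mathbf 1_{\{\infty\}}-\mathbf 1_{\{0\}}$ as $z\to\infty$, and to $1-2/(1+\lambda)$ as $z\downarrow1$. Dominated convergence gives (12). ∎

If the mean of the $\lambda_i$ stays bounded, then $\mu(\{\infty\})=0$, and hence $\mu(\{0\})=0$. So the bounded-mean criterion of [1], which on its face only prevents explosion, also prevents any positive fraction of directions from vanishing.

### C. Full spectrum characterization

Now consider (2) with $\phi(x)=\max(x,\alpha x)$, where $0\le\alpha\le1$. The weights are $\mathcal N(0,\sigma_w^2/N)$ with $\sigma_w>0$ fixed. The biases are i.i.d. centered Gaussian or zero, and $x^0\ne0$.

The spectrum is described by a disordered chain of the kind introduced by Dyson [17]. Let $(\xi_n)_{n\in\mathbb Z}$ be independent, each equal to $\sigma_w^2$ or $\alpha^2\sigma_w^2$ with probability $1/2$. Regard $\xi$ as a diagonal operator on $\ell^2(\mathbb Z)$, and let $\Delta$ be the discrete Laplacian. Define

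$$g(\kappa,v)=\mathbb E\big[\log(\kappa-\Delta+v\xi)\big]_{00},\qquad \Phi(\tau)=\frac\tau2+\max_{v\ge0}\Big\{g\big(4\sinh^2\tfrac\tau4,\,v\big)-e^{\tau/2}v\Big\}.$$

**Theorem 4 (Lyapunov spectrum).** *The function $\Phi$ is convex. At every point $\tau$ where it is differentiable, almost surely,*

$$\lim_{L\to\infty}\limsup_{N\to\infty}\Big|\frac1N\#\{i:\lambda_i\le e^{\tau L}\}-\Phi'(\tau)\Big|=0 .$$

*It is differentiable at $0$, with $\Phi'(0)=(1-w_*)/2$, where $w_*$ is the unique positive solution of*

$$\chi(w):=\mathbb E\Big[\xi_0\,\big[(-\Delta+w\xi)^{-1}\big]_{00}\Big]=1. \tag{13}$$

*Moreover $0<w_*<1$ and $w_*\le\sigma_w$.*

The proof is in Appendix B. Differentiability at $0$ means that the limit law of $L^{-1}\log\lambda_i$ has no atom there. So a fraction $(1-w_*)/2$ of the singular values vanish exponentially in the depth, and the remaining strict majority explode exponentially.

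## IV. Examples

### A. He's initialization

The Green function in (13) is an effective resistance. Join neighboring integers by unit resistors, and connect site $n$ to the ground by a conductance $w\xi_n$. Then

$$\big[(-\Delta+w\xi)^{-1}\big]_{00}=\frac1{R+R'+w\xi_0},\qquad R\overset d=f(R+w\xi_0),\qquad f(r)=\frac r{1+r}. \tag{14}$$

Here $R$ and $R'$ are the conductances of the two half-lines. They are identically distributed, and $R,R',\xi_0$ are independent.

For the linear network, (13) becomes $\sigma_w^2w^2+4w=\sigma_w^2$. At $\sigma_w^2=2$, the vanishing fraction is $1-1/\sqrt2$.

For ReLU with $\sigma_w^2=2$, put $x=2w$, so that $\chi(w)=\mathbb E(R+R'+x)^{-1}$. We bound $w_*$ on both sides by Jensen's inequality.

First, $m=\mathbb ER$ satisfies $f(m)+f(m+x)-2m\ge0$. The left side decreases in $m$ and is negative at $m=x=1/3$. So for $x=1/3$ we have $m<1/3$ and $\chi\ge(2m+x)^{-1}>1$. Since $\chi$ decreases, $w_*>1/6$.

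Second, $t=\mathbb E(1/R)$ is finite by (19) below. The recursion gives $t\le2+t/(1+xt)$, that is, $t\le1+\sqrt{1+2/x}$. The resistance in (14) is concave in each of $1/R$ and $1/R'$, so

$$\chi\le(2/t+x)^{-1}\le(x^2+2x)^{-1/2}.$$

Hence $2w_*\le\sqrt2-1$. Together,

$$0.396<\frac{3-\sqrt2}4\le\frac{1-w_*}2<\frac5{12}<0.417 .$$

In a wide and deep ReLU ResNet with He's initialization, most singular values are therefore exponentially large, even though they look small beside the largest ones.

### B. Sharpness

*The constant one half.* Since $w_*\le\sigma_w$, the vanishing and exploding fractions in Theorem 4 both tend to $1/2$ as $\sigma_w\to0$.

*Equality.* For $z<0$, equation (1) says that $u=zG(z)$ is the unique solution in $(0,1)$ of $z=\frac u{u-1}e^{\theta(2u-1)}$. Replacing $u$ by $1-u$ replaces $z$ by $1/z$. So $u(z)=1-u(1/z)$, which says that $\mu_\theta$ is invariant under $\lambda\mapsto1/\lambda$. Consequently $\int\psi_z\,d\mu_\theta=0$ for all $z\ge1$ and all $\theta$.

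*The depth range.* Take $L\le N$, Haar orthogonal weights and $x^0=e_1$. With indices modulo $N$, let

$$F_l(h)=e_{l+1}-\tfrac12(1+|h|^2)\,e_l .$$

Then $x^l=e_{l+1}$ and $J_l=I-e_le_l^T$. So $J$ has $L$ zero singular values, and all the others equal one. The left side of (11) is $-L\log z$, and Corollary 2 fails when $L/N$ has a positive limit.

### C. Failure of the product rule

The analyses in [1, Section III-B] and [3] use the rule $S_{JJ^T}=\prod_lS_{J_lJ_l^T}$. It says that the limit law of $JJ^T$ is the free multiplicative convolution $\boxtimes$ of the single-layer laws $\nu_l$. We show that it fails already for $L=2$.

Take (2) with hard tanh, Gaussian weights and zero biases. Fix $|x^0|^2/N$ so large that the limiting fractions $p_1,p_2$ of unsaturated neurons lie in $(0,1/4)$. Listing the unsaturated neurons first,

$$J_lJ_l^T-I=\begin{pmatrix}B&Y\\Y^T&0\end{pmatrix}.$$

Here $\|B\|=O(1)$. Up to rank one, $Y$ is a Gaussian matrix of size about $p_lN\times(1-p_l)N$, whose singular values are bounded away from zero. Hence $\nu_l(\{1\})=1-2p_l$.

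By [18], if $\nu_1(\{1\})+\nu_2(\{1\})>1$, then $\nu_1\boxtimes\nu_2$ has mass exactly $\nu_1(\{1\})+\nu_2(\{1\})-1$ at $1$. The product rule therefore predicts an atom of mass $1-2p_1-2p_2$.

However, row $i$ of $J-I$ is zero whenever neuron $i$ is saturated in both layers. This happens for a fraction $(1-p_1)(1-p_2)$ of the neurons. Since $\operatorname{rank}(JJ^T-I)\le2\operatorname{rank}(J-I)$, the true atom has mass at least $1-2p_1-2p_2+2p_1p_2$.

The rule fails because all the $D^l$ are diagonal in the same basis, which the skip connection preserves. The example concerns finite depth and does not contradict the limit law (1).

## V. Discussion and Conclusion

At random initialization, a skip connection protects half of the gradient directions, whatever the nonlinearity and the variance, and no larger fraction can be guaranteed. The threshold comes from the sign of $N-2k$ in (6). The $1/L$ scaling of [1] is a case of equality, while classical initialization of a ReLU network tips the balance strictly toward explosion.

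We have not optimized the constant $C$. The Assumption excludes weights shared between positions or samples, so convolutions and batch normalization are not covered. It also remains open whether Corollary 2 holds for the particular network (2) when the depth is comparable to the width or larger.

## Appendix

### A. Proof of Theorem 1(b)

**Step 1: reduction to a diagonal shift.** If $B_0$ is invertible, the determinant is a constant times $\det(I+BV)$, where $B=B_2B_0^{-1}B_1$. If $B$ is invertible, this is a constant times $\det(B^{-1}+V)$. By Fatou's lemma and continuity of second moments, tameness extends by approximation to singular $B$, and then to singular $B_0$.

By the invariance of $V$, it therefore suffices to treat $f=\det(\Sigma+V)^2$ with $\Sigma$ diagonal and positive. Orthogonality of minors gives

$$\mathbb Ef=\sum_{j=0}^Nm_j\,a_{N-j}(\Sigma). \tag{15}$$

**Step 2: integrating $\Gamma$.** Put $Y=\binom\Sigma0+U$, so that $f=\det([I\ \Gamma]Y)^2$. Up to sign, the maximal minors of $[I\ \Gamma]$ are the minors of $\Gamma$. These are orthogonal and have second moments $1$ or $2$. By Cauchy–Binet, $\mathbb E_\Gamma f\ge\det(Y^TY)$.

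The determinant is affine in each of the two columns of $\Gamma$. Lemma 2 and Jensen's inequality give

$$\mathbb Ef^{-1/4}\le C\,\mathbb E\det(Y^TY)^{-1/4}\le C\big(\mathbb E\det(Y^TY)^{-1/2}\big)^{1/2}. \tag{16}$$

**Step 3: integrating $U$.** Let $u$ be uniform on the unit sphere of $\mathbb R^N$. For $M\succeq0$, the Gaussian integral in polar coordinates gives

$$\det M^{-1/2}=\mathbb E_u(u^TMu)^{-N/2}. \tag{17}$$

Thus $\mathbb E\det(Y^TY)^{-1/2}=\mathbb E_u\mathbb E_U|y+Uu|^{-N}$, where $y=(\Sigma u,0)\in\mathbb R^{N+2}$. The function $|\cdot|^{-N}$ is the Newtonian kernel of $\mathbb R^{N+2}$.

*Haar type.* The vector $Uu$ is uniform on the unit sphere. By Newton's theorem, for every $p\in[0,1]$,

$$\mathbb E_U|y+Uu|^{-N}=\max(1,|y|)^{-N}\le\big(p+(1-p)|y|^2\big)^{-N/2}.$$

Using (17) again,

$$\big(\mathbb E\det(Y^TY)^{-1/2}\big)^{-2}\ge\det\big(pI+(1-p)\Sigma^2\big)\ge p^j(1-p)^{N-j}a_{N-j}(\Sigma).$$

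At $p=j/N$ we have $p^j(1-p)^{N-j}\ge\big((N+1)\binom Nj\big)^{-1}\ge N^{-C}m_j$.

*Gaussian type.* The vector $Uu$ is standard Gaussian. Write $|x|^{-N}=\beta\int_0^\infty r^{N/2-1}e^{-r|x|^2/2}dr$, where $\beta$ depends only on $N$. Take the expectation and substitute $s=r/(1+r)$. For every $t\ge0$ this gives

$$\mathbb E_U|y+Uu|^{-N}=\beta\int_0^1s^{N/2-1}e^{-s|y|^2/2}ds\le e^{t/2}(t+|y|^2)^{-N/2}.$$

The inequality follows by inserting the factor $e^{(1-s)t/2}\ge1$ and extending the integral to infinity. Hence

$$\big(\mathbb E\det(Y^TY)^{-1/2}\big)^{-2}\ge e^{-t}\det(tI+\Sigma^2)\ge e^{-t}t^ja_{N-j}(\Sigma).$$

At $t=j$, Stirling's formula gives $e^{-t}t^j\ge N^{-C}m_j$.

In both cases, choose the $j$ that gives the largest term in (15). Then $\mathbb E\det(Y^TY)^{-1/2}\le N^C(\mathbb Ef)^{-1/2}$, and (16) completes the proof. ∎

### B. Proof of Theorem 4

Use the Gaussian form of Lemma 1, and put $\xi^i_l=\sigma_w^2(D^l_{ii})^2$. Given the earlier layers, the pre-activations of a layer are i.i.d. centered Gaussians, almost surely of positive variance. Their signs are therefore independent and fair, over all neurons and layers. So the $\xi_l^i$ are independent copies of $\xi_0$.

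Fix $L\ge3$ and $\tau\neq0$. Put $\rho=e^\tau$ and $P=\sum_kZ_k\rho^{L(N-k)}$. By (10), almost surely,

$$\frac1N\log\det(\rho^LI+\hat J\hat J^T)-\frac1N\log P\to0 .$$

**Step 1: a sum over histories.** For diagonal $A_l$, the map (8) acts on the projections onto basis vectors of the exterior algebra. Identify each such vector with a set of occupied neurons. Layer $l$ removes $j$ neurons from the set and then inserts $j$ neurons that are vacant at that point. The weight of this move is $m_jN^{-j}\prod_{i\text{ inserted}}\xi_l^i$.

A *history* of one neuron is a sequence $n_0,n_{1/2},n_1,\dots,n_L$ in $\{0,1\}$ with $n_{l-1}\ge n_{l-1/2}\le n_l$. For $y\in[0,\infty)^L$, give it the weight

$$\prod_{l=1}^Ly_l^{\,n_l-n_{l-1/2}}\rho^{\,1-n_l}.$$

Call an $N$-tuple of histories *balanced* if the number of occupied neurons is the same at all integer times. Then $P$ is a sum over balanced tuples. Each contributes the product of its weights at $y=\xi^i$, times $\prod_lm_{j_l}N^{-j_l}$, where $j_l$ counts the insertions at layer $l$. By (5) and Stirling's formula,

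$$m_jN^{-j}\ge w^je^{-Nw}\quad\text{for all }w\ge0,\qquad m_jN^{-j}\le N^Cw^je^{-Nw}\quad\text{at }w=j/N .$$

Let $Q(y)$ be the total weight of the histories of one neuron. Let $Q^\circ(y)$ be the total weight of the cyclic ones, those with $n_0=n_L$. Then

$$Q=(1,1)M_L\cdots M_1(1,1)^T,\qquad Q^\circ=\operatorname{tr}M_L\cdots M_1,\qquad M_l=\begin{pmatrix}1+y_l&y_l\\ \rho&\rho\end{pmatrix}.$$

The change of coordinates $(p,q)\mapsto(p+q,q/\rho)$ turns $M_l$ into $\begin{pmatrix}1+\rho+y_l&-\rho\\1&0\end{pmatrix}$, the transfer matrix of a tridiagonal determinant.

Let $H(y)$ be the matrix on the cycle $\mathbb Z/L\mathbb Z$ with diagonal entries $1+\rho+y_l$ and entries $-\sqrt\rho$ between neighbors. Let $H_1$ be $H$ with its two corner entries set to zero, and let $H_2$ be $H_1$ without its first row and column. The transfer matrix formulas give

$$Q^\circ=\det H+2\rho^{L/2},\qquad Q=2\det H_1-\det H_2 .$$

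Both $H$ and $H_1$ are at least $(1-\sqrt\rho)^2I$, and their difference has rank two and norm $\sqrt\rho$. So for a constant $C_\tau$ depending only on $\tau$,

$$\det H\le Q^\circ\le Q\le C_\tau\det H. \tag{18}$$

Define $\Phi_L(\tau)=\max_{0\le w\le1}\{L^{-1}\mathbb E\log\det H(w\xi)-w\}$.

**Step 2: upper bound.** There are at most $(N+1)^L$ choices of $(j_l)$. For each one, put $w_l=j_l/N$ and drop all constraints on the histories. This gives

$$P\le N^{CL}\max_{(w_l)\in[0,1]^L}e^{-N\sum_lw_l}\prod_iQ\big((w_l\xi_l^i)_l\big).$$

The vectors $\xi^i$ take finitely many values, so the law of large numbers applies uniformly in $(w_l)$. By (18),

$$\limsup_N\frac1N\log P\le\log C_\tau+\max_{(w_l)}\Big\{\mathbb E\log\det H\big((w_l\xi_l)_l\big)-\sum_lw_l\Big\}.$$

The expression in braces is concave and invariant under cyclic shifts. Its maximum is therefore attained at a constant vector, and equals $L\Phi_L(\tau)$.

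**Step 3: lower bound.** Fix $w\in[0,1]$ and use the weights at $y=w\xi^i$. Each of the $2^L$ sign patterns occurs at $(2^{-L}+o(1))N$ neurons. So all but $o(N)$ neurons can be divided into $L$ classes, each containing every pattern exactly $n$ times, where $n=(1+o(1))N/(L2^L)$.

The tuples of cyclic histories of one class have total weight $\Omega=\exp\big(n2^L\,\mathbb E\log Q^\circ(w\xi)\big)$. Some profile $(k_1,\dots,k_L)$ of occupation numbers carries weight at least $(N+1)^{-L}\Omega$. Every cyclic shift of that profile carries the same weight, because the class contains all patterns equally often.

Assign the $L$ shifts to the $L$ classes, and keep the remaining neurons occupied throughout, which has weight one. The resulting tuples are balanced. Hence

$$P\ge e^{-NLw}(N+1)^{-L^2}\Omega^L .$$

Using (18) and optimizing over $w$ gives $\liminf_NN^{-1}\log P\ge L\Phi_L(\tau)$.

**Step 4: large depth.** Put $\kappa=4\sinh^2(\tau/4)$ and $v=e^{-\tau/2}w$. Then $H(w\xi)=e^{\tau/2}(\kappa-\Delta+v\xi)$ on the cycle. For bounded $w$, its spectrum lies in a fixed compact subset of $(0,\infty)$. Approximating the logarithm by polynomials shows that

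$$L^{-1}\mathbb E\log\det H(w\xi)\to\tau/2+g(\kappa,v),$$

locally uniformly in $w$. The restriction $w\le1$ does not affect the maximum, since $\partial_w\log\det H(w\xi)\le L/w$. Thus $\Phi_L(\tau)\to\Phi(\tau)$.

Let $\hat\lambda_i$ be the eigenvalues of $\hat J\hat J^T$, and put

$$\Psi(\tau)=\frac1N\sum_i\max\Big(\tau,\frac1L\log\hat\lambda_i\Big).$$

This is within $(\log2)/L$ of $(NL)^{-1}\log\det(\rho^LI+\hat J\hat J^T)$. By Steps 2 and 3, it converges to $\Phi(\tau)$ in the iterated limit of the theorem, for each $\tau\ne0$. The convergence extends to $\tau=0$, because $\Psi$ is 1-Lipschitz and $\Phi$ is continuous at $0$ by Step 5.

The function $\Psi$ is convex, with right derivative $N^{-1}\#\{i:\hat\lambda_i\le e^{\tau L}\}$. So $\Phi$ is convex, and these derivatives converge wherever $\Phi$ is differentiable. Lemma 1 transfers the conclusion from $\hat J$ to $J$.

**Step 5: the derivative at zero.** Consider the conductance $R$ in (14), with parameter $v$ in place of $w$. By the Dirichlet principle, it is concave and nondecreasing in $v$. Let $d\ge1$ be the first positive site with $\xi_d=\sigma_w^2$. Keeping only the ground connection at $d$, or raising every $\xi_n$ to $\sigma_w^2$, gives

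$$\Big(d+\frac1{v\sigma_w^2}\Big)^{-1}\le R\le\sigma_w\sqrt v. \tag{19}$$

By (14) and (19), $\chi$ is continuous and strictly decreasing, with $\chi(0+)=\infty$ and $\chi(v)<1/v$. So (13) has a unique solution $w_*$, and it lies in $(0,1)$.

For $\kappa>0$,

$$\partial_\kappa g=\mathbb E\big[(\kappa-\Delta+v\xi)^{-1}\big]_{00},\qquad \partial_vg=\mathbb E\,\xi_0\big[(\kappa-\Delta+v\xi)^{-1}\big]_{00}.$$

The first derivative decreases in $v$, and $g(\kappa,0)=2\operatorname{arsinh}(\sqrt\kappa/2)\le\sqrt\kappa$. Hence

$$0\le g(\kappa,v)-g(0,v)\le\sqrt\kappa\qquad\text{for all }v\ge0 .$$

Since $\mathbb Ed<\infty$, (19) improves this bound to $O(\kappa)$ when $v$ is bounded away from zero. Monotone convergence gives $\partial_vg(0,v)=\chi(v)$. So $w_*$ is the unique maximizer of $g(0,v)-v$.

By uniform convergence, the maximizers $v_\tau$ in the definition of $\Phi(\tau)$ tend to $w_*$ as $\tau\to0$. Since $\kappa=O(\tau^2)$,

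$$\Phi(\tau)=g(0,v_\tau)-v_\tau+\frac{1-v_\tau}2\,\tau+O(\tau^2)\le\Phi(0)+\frac{1-w_*}2\,\tau+o(\tau).$$

Choosing $v=w_*$ gives the reverse inequality. Thus $\Phi'(0)=(1-w_*)/2$.

Finally, $g(0,w_*)-w_*\ge g(0,0)=0$ and $w_*\xi\le\sigma_w^2$. Therefore $w_*\le g(0,w_*)\le g(\sigma_w^2,0)\le\sigma_w$. ∎
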